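# Shuffled Batch-Switching Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-Switching Policy Iteration (BSPI) divides the $n$ states of a Markov Decision Problem (MDP) into batches of size $b$, and always switches the improvable states of the highest-indexed batch that has any. For 2-action MDPs, Kalyanakrishnan, Mall and Goyal [2016] bound its iterations by $O(1.6479^n)$ when $b=7$, however the states are indexed. We ask what happens when the states are indexed at random.

With $m$ batches, we show that the expected number of iterations is at most $(n+1)^{2(m-1)}(1+b/n)^n$. Thus two random halves already give $O(n^2\,1.5^n)$. For every $b$, the expectation is also at most $\exp(b+O(\sqrt{n\log n}))$, which is subexponential whenever $b=o(n)$. Both bounds extend to any number of actions and to any switching rule within the batches. We complement them with two lower bounds. With a random indexing, $2^{\Omega(b)}$ expected iterations can be necessary, so the worst-case exponent is $\Theta(b)$ once $b\ge\sqrt{n\log n}$. With a fixed indexing, $2^{\Omega(n)}$ iterations can be necessary at every batch size.

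## 1 Introduction

A Markov Decision Problem (MDP) describes an agent that collects rewards while moving stochastically between states [Puterman, 1994]. Formally, it has a set $S$ of $n$ states, a set $A$ of $k\ge2$ actions, and a discount factor $\gamma\in[0,1)$. Taking action $a$ in state $s$ earns $R(s,a)$ and leads to $s'$ with probability $P(s,a,s')$. A *policy* is a map $\pi:S\to A$. Its *value* $V^\pi(s)$ is the expected discounted reward from following it, starting at $s$. The planning problem is to find a policy that maximises the values of all states.

Policy Iteration (PI) does so by repeatedly switching the actions of "improvable" states. Howard's PI [Howard, 1960] switches all of them, while Simple PI [Melekopoglou and Condon, 1994] switches the one with the highest index. Batch-Switching Policy Iteration (BSPI) [Kalyanakrishnan *et al.*, 2016] connects the two through a batch size $b$. For $k=2$ it takes at most $\tau(b)^{\lceil n/b\rceil}$ iterations, where $\tau(b)$ is the depth of the "trajectory-bounding trees" of Howard's PI on $b$ states.

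Besides $b$, BSPI has a second input, namely the indexing that decides which states share a batch. The bound above must hold for the worst indexing, although the user is free to choose it. How fast is BSPI if the states are *shuffled*? The two extremes are understood. For $b=1$, shuffling yields the subexponential Random-Facet algorithm. For $b=n$, it has no effect, and the worst case is exponential [Zhong and Ye, 2026]. To our knowledge, no batch size in between has been analysed.

Our main contribution is the following pair of bounds on the expected number of iterations, stated here for $k=2$ and $m=\lceil n/b\rceil$:

$$(n+1)^{2(m-1)}\left(1+\frac bn\right)^n\qquad\text{and}\qquad\exp\left(b+\sqrt{8n\ln(n+1)}\right).$$

The first improves on the base $1.6479$ as soon as there are two equal batches. The second is subexponential for every $b=o(n)$. Neither uses any information about $\tau(b)$. On MDPs without ties, both apply to unmodified BSPI after one initial shuffle. Ties can be handled either by breaking them consistently or by reshuffling.

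We also prove that the dependence on $b$ must be exponential, and that no choice of $b$ makes BSPI subexponential without the shuffle.

Section 2 reviews PI and earlier work. Section 3 develops our counting tool, which Section 4 applies to Shuffled BSPI. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Policy Iteration

**Policy Improvement.** Let $Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}P(s,a,s')V^\pi(s')$. If $Q^\pi(s,a)>V^\pi(s)$, then $a$ is *improving* and $s$ is *improvable*. Policy $\pi$ has a *tie* if $Q^\pi(s,a)=V^\pi(s)$ for some $s$ and $a\ne\pi(s)$. An MDP is *tie-free* if no policy has a tie. An iteration is one policy evaluation. We measure progress by

$$f(\pi)=\sum_{s\in S}V^\pi(s).$$

**Proposition 1 (Policy improvement [Puterman, 1994]).**
*(a) Switching a non-empty set of states to improving actions strictly increases $f$.*
*(b) If no state in $U\subseteq S$ is improvable under $\pi$, then $V^\pi\ge V^{\pi'}$ for every $\pi'$ that agrees with $\pi$ outside $U$.*

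Part (b) is the usual optimality criterion, applied with the actions outside $U$ frozen. Two policies that both satisfy its hypothesis and agree outside $U$ have equal values. In a tie-free MDP they must therefore coincide.

**Batch Switching.** BSPI cuts the list of states into consecutive batches $B_1,\dots,B_m$. All have size $b$, except that $B_m$ may be smaller. Each step acts on the highest-indexed batch $B_j$ that contains an improvable state, and switches all its improvable states. Our upper bounds allow more: any non-empty set of these states may be switched, to any improving actions, provided the choice depends only on the current policy and the set $B_j$.

**Complexity of Policy Iteration.** Gupta and Kalyanakrishnan [2017] extend batch switching to $k$ actions, with a bound of $k^{0.7207n}$. Taraviya and Kalyanakrishnan [2019] randomise the switches *within* fixed batches, and obtain $O(1.6001^n)$ expected iterations for $k=2$. These are the best bounds we know of for batch switching.

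The closest earlier work concerns Random-Facet [Kalai, 1992; Matoušek *et al.*, 1996; Ludwig, 1995], which freezes one random state at a time. For $k=2$ it takes at most $e^{2\sqrt n}$ expected iterations [Gärtner, 2002]. Zwick [2026] and Hansen and Zwick [2026] give recent refinements. The classical analysis rests on there being at most two recursive calls, in the second of which a random fraction of the states is permanently settled. A batch can generate exponentially many calls in $b$, so we need a different argument.

Our results concern BSPI. They do not improve on Random-Facet at $b=1$, or on the complexity of planning by other means, for which strongly polynomial linear programming has recently been announced (see arXiv:2612.15390).

## 3 Chains and Shattering

Between consecutive switches in a batch $B$, BSPI optimises all the higher-indexed batches. The next definition describes the sets of policies available to it in these successive periods.

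**Definition 2 (Chain).** *Let $X$ be a set of policies and $B\subseteq S$. A $B$-chain in $X$ is a sequence $X_1,\dots,X_L$ of non-empty subsets of $X$ such that:*

1. *the policies in each $X_i$ agree on $B$;*
2. *$f(\pi)<f(\pi')$ whenever $\pi\in X_i$ and $\pi'\in X_{i+1}$;*
3. *if $\pi\in X_i$, and $\pi'\in X$ agrees with $\pi$ on $B$ and has $f(\pi')\ge f(\pi)$, then $\pi'\in X_i$.*

For a particular $B$, a chain may consist of many rich sets. We shall show that this cannot happen for many choices of $B$ at once. First we need a measure of richness.

Write $X|_C$ for the set of restrictions to $C$ of the members of $X$. A *weighting* of $Y\subseteq A^Z$ is a function $w:Y\to\mathbb R$. Its *marginal* on $C\subseteq Z$ is the weighting of $Y|_C$ obtained by summing $w$ over elements with the same restriction.

**Definition 3 (Shattering number).** *A weighting of $X|_C$ is balanced if its marginal on every proper subset of $C$ is zero. Let $\sigma(X,C)$ be the dimension of the space of balanced weightings of $X|_C$.*

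For $k=2$, $\sigma(X,C)$ is $1$ if $X$ *shatters* $C$, meaning $X|_C=A^C$, and is $0$ otherwise. In that case the next lemma is due to Pajor [1985], and inequality (1) below is the reverse Sauer inequality of Bollobás and Radcliffe [1995]. The use of weightings with vanishing marginals goes back to Frankl and Pach [1983].

**Lemma 4 (Projections).** *For every set of policies $X$ and every $Z\subseteq S$,*
$$\big|X|_Z\big|\le\sum_{C\subseteq Z}\sigma(X,C).$$

*Proof.* List the subsets of $Z$ as $C_1,C_2,\dots$ by non-decreasing size. Let $E_i$ be the space of weightings of $X|_Z$ whose marginals on $C_1,\dots,C_i$ vanish. Then $\dim E_0=\big|X|_Z\big|$, and the last space is zero. Taking the marginal on $C_i$ maps $E_{i-1}$ into the balanced weightings of $X|_{C_i}$, with kernel $E_i$. Hence $\dim E_{i-1}-\dim E_i\le\sigma(X,C_i)$. Summing over $i$ proves the claim. □

The following lemma is the key step. It charges *all* the chains, for *all* batches inside $Z$, to a single projection of $X$. Let $D=1+\lceil n\log_2k\rceil$.

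**Lemma 5 (Simultaneous chains).** *Let $\mathcal B$ be a family of subsets of $Z\subseteq S$. For each $B\in\mathcal B$, let $X^B_1,X^B_2,\dots$ be a $B$-chain in $X$. Then*
$$\sum_{B\in\mathcal B}\sum_i\sigma(X^B_i,Z\setminus B)\le D\,\big|X|_Z\big|.$$

*Proof.* Let $Y=X|_Z$ and $Y^B_i=X^B_i|_Z$. Give each $y\in Y$ the largest $f$-value of any policy in $X$ that restricts to $y$. Sort $Y$ by these values, ordering equal values arbitrarily. If $y\in Y_i^B$, then by condition 3 the maximising policy lies in $X_i^B$. So by condition 2, all of $Y_i^B$ precedes all of $Y_{i+1}^B$.

Halve the sorted list recursively until single elements remain. This gives a binary tree of intervals with at most $D$ levels. Assign each pair $(B,i)$ to the smallest interval of the tree that contains $Y_i^B$.

An interval $I$ receives at most one pair for each $B$. If $I$ is a single element, this holds because the sets $Y^B_1,Y^B_2,\dots$ are disjoint. Otherwise, every set assigned to $I$ meets both halves of $I$, so none can wholly precede another.

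We claim that
$$\sum_{(B,i)\text{ assigned to }I}\sigma(X_i^B,Z\setminus B)\le|I|.\tag{1}$$
Fix such a pair. The elements of $Y_i^B$ agree on $B$, so restriction is a bijection from $Y_i^B$ to $X_i^B|_{Z\setminus B}$. The balanced weightings of the latter set thus lift to a space $H_B$ of weightings of $I$, supported on $Y_i^B$. Its dimension is $\sigma(X_i^B,Z\setminus B)$.

A non-zero $w\in H_B$ has a non-zero marginal on $Z\setminus B$. On the other hand, suppose $C\subseteq Z$ does not contain $Z\setminus B$. The marginal of $w$ on $C$ then consists of the same sums as its marginal on $C\setminus B$, which is a proper subset of $Z\setminus B$. It is therefore zero.

Now suppose that $\sum_Bw_B=0$, with $w_B\in H_B$ not all zero. Choose a largest $B$ with $w_B\ne0$, and take marginals on $Z\setminus B$. Every other term vanishes while $w_B$ does not, which is a contradiction. The spaces $H_B$ are thus linearly independent, proving (1).

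The intervals on each level of the tree are disjoint, so summing (1) over the tree gives at most $D|Y|$. □

We turn these inequalities into a potential. For $U\subseteq S$ and $1\le c\le|U|$, define
$$\Phi(X,U,c)=\mathbb E_Z\,\big|X|_Z\big|,$$
where $Z$ contains each state of $U$ independently with probability $c/|U|$. Let $K=(n+1)D$. However long the chains are, a random batch increases the total potential by a factor of at most $K$ in expectation.

**Lemma 6 (One random batch).** *Let $1\le c'\le c$ be integers with $c+c'\le|U|$. For each $c$-subset $B$ of $U$, let $X_1^B,X_2^B,\dots$ be a $B$-chain in $X$. If $B$ is chosen uniformly at random, then*
$$\mathbb E_B\sum_i\Phi(X_i^B,U\setminus B,c')\le K\,\Phi(X,U,c).$$

*Proof.* Put $d=|U|$, $p=c/d$ and $p'=c'/(d-c)$. By Lemma 4,
$$\Phi(X_i^B,U\setminus B,c')\le\sum_{C\subseteq U\setminus B}(p')^{|C|}\,\sigma(X_i^B,C).$$
The most likely of the $d+1$ values of a Binomial$(d,p)$ variable is $c$. Hence each $B$ has probability
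$$\binom dc^{-1}\le(n+1)\,p^c(1-p)^{d-c}.$$
Also $(1-p)p'=c'/d\le p$. Writing $Z=B\cup C$, we therefore have
$$p^c(1-p)^{d-c}(p')^{|C|}\le p^{|Z|}(1-p)^{d-|Z|}.$$
Grouping the pairs $(B,C)$ by their union, we bound the expectation by
$$(n+1)\sum_{Z\subseteq U}p^{|Z|}(1-p)^{d-|Z|}\sum_{B\subseteq Z,\ |B|=c}\ \sum_i\sigma(X_i^B,Z\setminus B).$$
By Lemma 5, the inner double sum is at most $D\,\big|X|_Z\big|$. □

## 4 Shuffled Batch-Switching Policy Iteration

We consider two versions of the algorithm. The *single-shuffle* version omits the line marked $(*)$, and is exactly BSPI with a random indexing. The *reshuffling* version includes it.

> **Algorithm Shuffled BSPI**
> Input: batch size $b$, initial policy $\pi$.
> Order the states uniformly at random; form $B_1,\dots,B_m$.
> **While** $\pi$ has an improvable state
>   $j\leftarrow$ the highest index of a batch with an improvable state.
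>   Switch the improvable states of $B_j$.
>   $(*)$ Reshuffle the states of $B_{j+1},\dots,B_m$ uniformly among their positions.
> Return $\pi$.

Throughout this section, the results apply to the reshuffling version on every MDP, and to the single-shuffle version on every tie-free MDP.

We bound both by a recursion in which an adversary sees a random batch and then picks a chain. Let $\mathbf c=(c_1,\dots,c_l)$ be a list of positive integers with sum $|U|$. Let $X$ be a non-empty set of policies that agree outside $U$. Define $W_{()}(X,\emptyset)=1$ and
$$W_{\mathbf c}(X,U)=\mathbb E_B\ \max_{B\text{-chains }(X_i)\text{ in }X}\ \sum_iW_{(c_2,\dots,c_l)}(X_i,U\setminus B),\tag{2}$$
where $B$ is a uniformly random $c_1$-subset of $U$. Finally, let $X(\pi,U)$ be the set of policies $\pi'$ that agree with $\pi$ outside $U$ and satisfy $f(\pi')\ge f(\pi)$.

**Lemma 7 (Runs form chains).** *Started from $\pi$, Shuffled BSPI takes at most $W_{(|B_1|,\dots,|B_m|)}(X(\pi,S),S)$ iterations in expectation.*

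*Proof.* A *level-$j$ run* is a maximal stretch of consecutively visited policies with no switch in $B_1,\dots,B_{j-1}$. The sets $B=B_j$ and $U=B_j\cup\dots\cup B_m$ do not change during such a run. Let $T_j(\pi,U)$ be its expected number of policies when it starts from $\pi$ with $U$ in uniformly random order. We show by downward induction on $j$ that
$$T_j(\pi,U)\le W_{(|B_j|,\dots,|B_m|)}(X(\pi,U),U).$$
For $j=m+1$, both sides equal $1$.

A level-$j$ run splits into level-$(j+1)$ runs, with first policies $\pi_1,\dots,\pi_L$. Put $X_i=X(\pi_i,U\setminus B)$. These subsets of $X(\pi,U)$ satisfy conditions 1 and 3 of Definition 2 by construction. The $i$th run ends with no improvable state in $U\setminus B$, so by Proposition 1(b) its last policy maximises $f$ over $X_i$. By Proposition 1(a), $f(\pi_{i+1})$ is strictly larger. Thus $X_1,\dots,X_L$ is a $B$-chain.

Next, condition on $B$, on the event $i\le L$, and on $\pi_i$. We claim that the order of $U\setminus B$ at the start of the $i$th run is still uniform.

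- With reshuffling, this is immediate.
- With a single shuffle on a tie-free MDP, each run ends at the *unique* policy that has the given actions outside $U\setminus B$ and no improvable state inside. Hence $L$ and $\pi_1,\dots,\pi_L$ are determined by $\pi$, $U$ and $B$, and do not depend on that order.

Consequently $T_j(\pi,U)=\mathbb E\sum_{i\le L}T_{j+1}(\pi_i,U\setminus B)$. The induction hypothesis and (2) complete the proof. □

Since Lemma 6 loses a factor $K$ per batch, it helps to treat several small batches as one.

**Lemma 8 (Merging batches).** *Replacing two adjacent entries of $\mathbf c$ by their sum does not decrease $W_{\mathbf c}(X,U)$.*

*Proof.* Since (2) is monotone, it suffices to merge the first two entries. For each first batch $B$, fix a maximising chain $(X_i)$. For each second batch $B'$ and each $i$, fix a maximising $B'$-chain $(X_{i,t})$ in $X_i$. Then
$$W_{\mathbf c}(X,U)=\mathbb E_{B,B'}\sum_{i,t}W_{(c_3,\dots,c_l)}\big(X_{i,t},U\setminus(B\cup B')\big).$$
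In lexicographic order, the sets $X_{i,t}$ form a $(B\cup B')$-chain in $X$. Conditions 1 and 2 are clear. Condition 3 follows by applying it first to $X_i$ and then to $X_{i,t}$. Since $B\cup B'$ is a uniform $(c_1+c_2)$-subset of $U$, the claim follows from (2). □

**Theorem 9 (Shuffled BSPI bound).** *Let $m=\lceil n/b\rceil$ and $K=(n+1)(1+\lceil n\log_2k\rceil)$. From every initial policy, the expected number of iterations of Shuffled BSPI is at most*
$$K^{m-1}\left(1+\frac{(k-1)b}{n}\right)^n,\tag{3}$$
*and also at most*
$$\exp\left((k-1)b+2\sqrt{(k-1)\,n\ln K}\right).\tag{4}$$

*Proof.* We claim that $W_{\mathbf c}(X,U)\le K^{l-1}\Phi(X,U,c_1)$ whenever $c_1\ge\dots\ge c_l$. If $l=1$, the sets of a chain are disjoint, so $W_{\mathbf c}(X,U)\le|X|=\Phi(X,U,|U|)$. The inductive step is Lemma 6, applied to the maximising chains in (2). Moreover,
$$\Phi(X,S,c)\le\mathbb E_Z\,k^{|Z|}=\left(1+\frac{(k-1)c}n\right)^n.$$
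Together with Lemma 7, this proves (3).

Now let $c$ be any positive multiple of $b$. If $c<n$, use Lemma 8 to merge the batches $c/b$ at a time, starting from $B_1$. The resulting list is non-increasing and has $\lceil n/c\rceil$ entries. The expectation is therefore at most $K^{n/c}e^{(k-1)c}$. If $c\ge n$, the same bound holds because there are only $k^n\le e^{(k-1)c}$ policies. Choosing $c\in[z,z+b)$, where $z=\sqrt{n\ln K/(k-1)}$, gives (4). □

**Effect of Batch Size.** For $k=2$ we have $K=(n+1)^2$, which gives the bounds quoted in Section 1. Table 1 shows the resulting exponential rates. For every fixed $k$, (4) is subexponential whenever $b=o(n)$.

Table 1: Bounds from Theorem 9 for $k=2$.

| Batch size $b$ | Base of exponent in bound |
|---|---|
| $n$ (Howard's PI) | $2$ |
| $n/2$ | $1.5$ |
| $n/4$ | $1.25$ |
| $n/10$ | $1.1$ |
| $o(n)$, including $b=7$ | $1+o(1)$ |

**Ties.** Reusing one permutation can change the expected cost of a recursive pivoting rule [Friedmann *et al.*, 2014], which is why Lemma 7 needed uniqueness. A single shuffle suffices on *every* MDP if we number the actions and also call a tied action improving when its number exceeds that of the current action. To see this, replace $f(\pi)$ by $f(\pi)+\varepsilon\sum_s\pi(s)$ for a small $\varepsilon>0$. Every switch increases this function. A policy with no improvable state in $U$ is its unique maximiser, given the actions outside $U$. These are the only properties our proof uses.

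## 5 Lower Bounds

In this section $k=2$, $n=mb$, and all improvable states of the selected batch are switched.

It is convenient to use *transient* MDPs. In these, each state-action pair $\alpha$ terminates the process with probability $\ell(\alpha)>0$, and values are expected total rewards. Such an MDP becomes a discounted one with one extra, absorbing state of value $0$: choose $\gamma\in(0,1)$ at least as large as every $1-\ell(\alpha)$, divide the transition probabilities by $\gamma$, and send the remainder to the new state. This state, and any isolated states added as padding, start with their strictly better action and never switch.

Adding $c\,\ell(\alpha)$ to the reward of every pair $\alpha$ raises all values by $c$ and changes no comparison. We call this a *shift*.

**Definition 10 (Clock).** *A clock of odd length $T$ is a transient MDP together with:*

1. *a trajectory $\pi_0,\dots,\pi_T$ of Howard's PI that ends at an optimal policy and has no ties;*
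2. *a signal $x=\kappa+\sum_su_sV(s)$, with $\sum_su_s=0$, whose sign at $\pi_t$ is $(-1)^t$.*

After scaling the signal, the positive and negative parts of $u$ each have total mass $1/2$. Use them as the transition probabilities of two actions, with rewards $\kappa$ and $0$ respectively. We call these actions *exit 0* and *exit 1*. Their action values satisfy $e_0-e_1=x$.

Zhong and Ye [2026] have already shown that Howard's PI is exponential with two actions, even on deterministic MDPs. We additionally need the signal and the absence of ties, so we give a separate construction. Its device of delaying a profitable cycle by distracting the states on it is borrowed from Friedmann [2009] and Fearnley [2010].

**Lemma 11 (Long clocks).** *For every $r\ge0$ there is a clock with $7r+2$ states and length $2^{r+2}-3$.*

*Proof.* For $r=0$, take two states whose actions all terminate. State $s$ has rewards $0$ and $1$, and state $s'$ has rewards $0$ and $-1$. Start with the zero rewards, and let $x=\frac12-V(s)+V(s')$.

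Given a clock $M$ of length $T$, we add seven states and obtain length $2T+3$.

*Construction.* Let $\rho(\alpha)=\rho_0$ if $\alpha=(s,\pi_0(s))$ with $\pi_0(s)\ne\pi_T(s)$, and let $\rho(\alpha)=0$ otherwise. Here $\rho_0$ exceeds every $|Q^{\pi_T}(s,a)-V^{\pi_T}(s)|$. Fix $c$ with $c\,\ell(\alpha)\ge\rho(\alpha)$ for all $\alpha$. Let $\Lambda$ be large, and put $\varepsilon=\Lambda^{-2}$.

- For $i\in\{0,1\}$, a new state $d_i$ either takes exit $i$ or *loops*. Looping earns $\varepsilon\Lambda$ and moves to $d_{1-i}$ with probability $1-\varepsilon$.
- A new state $q$ either *waits* or *goes*. Waiting terminates with reward $0$. Going earns $-\Lambda/4$ and moves to $d_0$ with probability $1/2$.
- Each pair $\alpha$ of $M$ now also moves to $d_0$ with probability $\rho(\alpha)/\Lambda$, and to $q$ with probability $4(c\,\ell(\alpha)-\rho(\alpha))/\Lambda$. For large $\Lambda$, it still terminates with positive probability.

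Start from $\pi_0$, with $d_0$ looping, $d_1$ exiting and $q$ waiting.

*Times $0$ to $T+1$.* Suppose exactly one $d_i$ exits and $q$ waits. As $\Lambda\to\infty$, the old states' values tend to their values in $M$, and both $V(d_0)$ and $V(d_1)$ tend to the value of the exit in use. For large $\Lambda$, the following therefore hold.

- The old states switch as in $M$, and $q$ keeps waiting.
- The exiting state switches to looping, since looping replaces a value $v<\Lambda$ by $v+\varepsilon(\Lambda-v)>v$.
- The looping state switches exactly when its own exit is the better one.

The worse exit is in use at time $0$. Because the signal alternates, this remains true through time $T$, with $d_0$ and $d_1$ exchanging roles at each step. At time $T+1$ the old states are still at $\pi_T$, so the better exit is in use. Hence both states loop at time $T+2$.

*Time $T+2$.* From now on $V(d_0)=V(d_1)=\Lambda$, which exceeds the value of both exits. Since $V(q)=0$, each old pair effectively gains the reward $\rho(\alpha)$. This leaves the values of $\pi_T$ unchanged, and makes the old states switch to exactly $\pi_0$. At the same time $q$ switches, since going is worth $\Lambda/4$.

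*Times $T+3$ to $2T+3$.* The effective extra reward is now $c\,\ell(\alpha)$, which is a shift. So the old states repeat $\pi_0,\dots,\pi_T$, after which nothing is improvable. All the comparisons above are strict.

*The signal.* Shifts do not affect $x$, and $T$ is odd. Thus $x$ has the required sign at all times except $T+1$, where it is negative. We correct this with four *observer* states, to which nothing moves.

Let $N$ be the number of states built so far. An observer starts with an action that terminates with some reward $\theta$. Its other action has reward $0$ and moves to each of the $N$ states with probability $1/(2N)$. By Proposition 1(a), the value $g_t$ of that action strictly increases with time $t$. If $g_{t'-1}<\theta<g_{t'}$, the observer uses it exactly at the times $t>t'$, and never has a tie.

Take two observers $o,o'$ with rewards $\theta<\theta'$ in this interval. Then $(V(o')-V(o))/(\theta'-\theta)$ equals $1$ for $t\le t'$ and $0$ afterwards. Use one such pair for $t'=T+1$ and one for $t'=T$. The difference of the two expressions is the indicator of $t=T+1$, and its coefficients sum to zero. Adding a large multiple of it to $x$ gives the new signal. □

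To make a clock survive shuffling, we replicate its states. Replication against randomised rules is also used by Friedmann *et al.* [2014].

**Theorem 12 (Random indexing).** *Whenever $b$ divides $n$, there is a tie-free $n$-state, 2-action MDP, with an initial policy, on which both versions of Shuffled BSPI take $\Omega(1.009^b)$ expected iterations.*

*Proof.* We may assume $b\ge17$. Take the largest clock $M$ from Lemma 11 with $N\le(b-1)/8$ states. Its trajectory has $T+1\ge2^{N/7}$ policies. Name the actions so that $\pi_0$ takes action $0$ everywhere.

Replace each state by $8m$ copies, and pad to $n$ states. This is possible because $8mN\le n-1$. A transition to $s$ now leads to a uniformly random copy of $s$. At a copy of $s$, action $1$ acts as in $M$. Action $0$ acts as in $M$ with probability $\delta>0$, and otherwise moves to a random copy of $s$ with no reward. All copies start with action $0$.

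Fix a policy, and let $\phi_s$ be the fraction of copies of $s$ that take action $1$. Let $\bar V(s)$ be the average value of the copies, and let $\bar Q$ be the action values computed in $M$ from $\bar V$. Averaging the Bellman equations gives
$$\bar V(s)=\lambda_s\bar Q(s,1)+(1-\lambda_s)\bar Q(s,0),\qquad\lambda_s=\frac{\phi_s}{\phi_s+(1-\phi_s)\delta}.$$
At every copy of $s$, the value of action $1$ minus that of action $0$ equals
$$\big(\delta+(1-\delta)(1-\lambda_s)\big)\big(\bar Q(s,1)-\bar Q(s,0)\big).$$
As $\delta\to0$, $\bar V$ tends to $V^\pi$, where $\pi(s)=1$ exactly when $\phi_s>0$. Choose $\delta$ so small that, whenever this $\pi$ is one of $\pi_0,\dots,\pi_T$, every copy strictly prefers the action that its original prefers under $\pi$.

Suppose $B_m$ contains a copy of every state of $M$. By induction on $t\le T$, at time $t$ the copies in $B_m$ follow $\pi_t$, and all other copies take action $0$. All these switches occur in $B_m$, so no reshuffling takes place. The algorithm therefore takes at least $T+1$ iterations.

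To bound the probability of this event, process the states of $M$ in turn. For each, reveal the positions of its copies until one lies in $B_m$. Every revealed copy does so with conditional probability at least $(b-N)/n\ge1/(2m)$. Each state thus succeeds with conditional probability at least $1-e^{-4}$. Since $N\ge b/8-8$, the expected number of iterations is at least
$$\big((1-e^{-4})\,2^{1/7}\big)^N\ge1.08^N=\Omega(1.009^b).$$

The argument uses only finitely many strict comparisons. A small generic perturbation of the rewards preserves them, and makes the whole MDP tie-free. □

Finally, we show that the gain in Theorem 9 is due to the shuffle.

**Theorem 13 (Fixed indexing).** *Whenever $b\ge10$ divides $n$, there is an $n$-state, 2-action MDP, with an indexing and an initial policy, on which BSPI takes at least $2^{n/32}$ iterations.*

*Proof.* Let $M$ be the clock with $r=\lfloor(b-3)/7\rfloor\ge b/16$. It fits in one batch with a state to spare. Let $I$ be a transient MDP, already divided into batches, on which BSPI takes $L$ iterations from a policy $\mu$. We add two batches, padded to size $b$, and obtain at least $2^rL$ iterations.

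Place a copy of $M$ in a new lowest-indexed batch. Scale its rewards and $\kappa$ so that $|x|>\Lambda$ along its trajectory, for a large $\Lambda$. Place two states $h,h'$ in a new highest-indexed batch. Each chooses between the two exits of this copy, but $h'$ earns an additional $\Lambda$ on exit 1. For each pair $\alpha$ of $I$, redirect half of its termination probability: to $h'$ if $\mu$ uses $\alpha$, and to $h$ otherwise. Start from $\pi_0$ and $\mu$, with $h$ and $h'$ on exit 0.

The clock is unaffected by the other states, so it passes through $\pi_0,\dots,\pi_T$. At each $\pi_t$, BSPI first optimises $h$ and $h'$, and then optimises $I$.

- If $t$ is even, then $V(h')=V(h)$, so $I$ experiences only a shift.
- If $t$ is odd, then $V(h')=V(h)+\Lambda$. Up to a shift, each pair not used by $\mu$ is penalised by $\ell(\alpha)\Lambda/2$. For large $\Lambda$ this makes $\mu$ the unique optimal policy, so $I$ returns to $\mu$.

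Hence $I$ repeats its $L$ iterations at each of the $(T+1)/2\ge2^r$ even times. Beginning with $I=M$, we can fit $\lceil m/2\rceil$ clocks into $m$ batches. This gives at least $2^{rm/2}\ge2^{n/32}$ iterations. □

For $b<10$, a bound of $2^{\Omega(n)}$ follows by placing in each batch one state of the exponential example for Simple PI [Melekopoglou and Condon, 1994].

## 6 Conclusion

The worst case of BSPI depends strongly on how the states are indexed. On 2-action MDPs, a fixed indexing allows $2^{\Theta(n)}$ iterations at every batch size. A random one gives at most $\exp(b+O(\sqrt{n\log n}))$ in expectation. For equal-sized batches, Shuffled BSPI is therefore subexponential exactly when $b=o(n)$, and its worst case is $2^{\Theta(b)}$ for $b\ge\sqrt{n\log n}$. In this range, larger batches worsen the order of the exponent, although they were faster in the experiments of Kalyanakrishnan *et al.* [2016].

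We leave three questions open. We do not know whether the base $1+1/m$ is attained by any MDP when $m\ge2$ is fixed. We have not shown (4) to be tight for small batches, and its factor $\sqrt{\log n}$ is unnecessary at $b=1$. Finally, our analysis does not cover a single shuffle when tied states simply keep their current actions.

## References

[Bollobás and Radcliffe, 1995] B. Bollobás and A. J. Radcliffe. Defect Sauer results. *Journal of Combinatorial Theory, Series A*, 72, 1995.

[Fearnley, 2010] J. Fearnley. Exponential lower bounds for policy iteration. In *Proc. ICALP*, 2010.

[Frankl and Pach, 1983] P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4, 1983.

[Friedmann, 2009] O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In *Proc. LICS*, 2009.

[Friedmann *et al.*, 2014] O. Friedmann, T. D. Hansen, and U. Zwick. Random-Facet and Random-Bland require subexponential time even for shortest paths. arXiv:1410.7530, 2014.

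[Gärtner, 2002] B. Gärtner. The Random-Facet simplex algorithm on combinatorial cubes. *Random Structures and Algorithms*, 20(3), 2002.

[Gupta and Kalyanakrishnan, 2017] A. Gupta and S. Kalyanakrishnan. Improved strong worst-case upper bounds for MDP planning. In *Proc. IJCAI*, 2017.

[Hansen and Zwick, 2026] T. D. Hansen and U. Zwick. An improved randomized algorithm for finding sinks of acyclic unique sink orientations of the binary hypercube. arXiv:2610.22546, 2026.

[Howard, 1960] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[Kalai, 1992] G. Kalai. A subexponential randomized simplex algorithm. In *Proc. STOC*, 1992.

[Kalyanakrishnan *et al.*, 2016] S. Kalyanakrishnan, U. Mall, and R. Goyal. Batch-switching policy iteration. In *Proc. IJCAI*, 2016.

[Ludwig, 1995] W. Ludwig. A subexponential randomized algorithm for the simple stochastic game problem. *Information and Computation*, 117(1), 1995.

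[Matoušek *et al.*, 1996] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16, 1996.

[Melekopoglou and Condon, 1994] M. Melekopoglou and A. Condon. On the complexity of the policy improvement algorithm for Markov decision processes. *INFORMS Journal on Computing*, 6(2), 1994.

[Pajor, 1985] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[Puterman, 1994] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Taraviya and Kalyanakrishnan, 2019] M. Taraviya and S. Kalyanakrishnan. A tighter analysis of randomised policy iteration. In *Proc. UAI*, 2019.

[Zhong and Ye, 2026] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.

[Zwick, 2026] U. Zwick. Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs. arXiv:2607.06334, 2026.
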